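# Clustering arbitrary separated sub-Gaussian mixtures in polynomial time with prior pairwise relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Subtype discovery is often assisted by pairs of subjects believed to share a cluster. Without such pairs, known algorithms for general sub-Gaussian mixtures need a separation that grows as a power of the number $K$ of clusters in order to run in polynomial time. Statistical query lower bounds indicate that this is unavoidable, although separation of order $\sqrt{\log K}$ is statistically sufficient.

**Objectives:** We ask whether pairwise relationships remove this gap when every cluster has its own unknown noise distribution.

**Results:** They do. Let the clusters be arbitrary distributions on $\mathbb R^d$ with a known sub-Gaussian variance proxy $\sigma^2$. Suppose that linked subjects are independent given their clusters, and that every cluster receives at least a known share $w$ of the links. If the centers are $C\sigma\sqrt{\log(1/w)}$ apart, for an absolute constant $C$, then $\mathrm{poly}(d/w)$ disjoint pairs and real arithmetic operations suffice to determine $K$ and locate every center. For $w\ge K^{-O(1)}$ this order of separation is optimal. The result extends to wrong links and cannot-link constraints under an eigenvalue condition. With polynomially many pairs and separated rough centers, nested rough and refined partitions of $n$ subjects are recovered exactly above the sharp refined separation $\sigma\sqrt{8\log n}$, provided $w\to0$ and $\log(1/w)=o(\log n)$.

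**Conclusions:** Prior pairs are a computational resource for the whole sub-Gaussian class. The result is theoretical, and the degree of the polynomial is large.

**Keywords:** Clustering, Hierarchy, Prior pairwise relationships, Sub-Gaussian mixtures, Statistical–computational gap

## Introduction

Clustering is a standard first step in the study of heterogeneous diseases. Han, Zhang, Gao and Bu [1] considered a setting in which one block of features defines rough clusters, a second block divides them into refined clusters, and some pairs of subjects are known to belong together. They proposed a concave fusion criterion in the style of [2]. Assuming only sub-Gaussian noise, they proved that some local minimizer recovers both partitions. In their simulations the prior pairs improve accuracy, and partly wrong pairs cause only a moderate loss.

Two questions remain. Can an efficient algorithm find the clusters under this noise assumption? And what do the pairs provably contribute? The existence of a good local minimizer does not settle the first question, since it holds even at separations where no estimator can recover the labels, as noted in [3] for the corresponding theorem of [2]. It does not settle the second either, since the guarantee is the same when the prior is empty.

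Without pairs, the first question is well understood. For $K$ clusters of comparable size and unit noise level, separation of order $\sqrt{\log K}$ is the statistical threshold [4]. Sum-of-squares algorithms [5, 6] apply to all sub-Gaussian mixtures by [7]. They take polynomial time at separation $K^{\gamma}$ for fixed $\gamma>0$, and quasi-polynomial time at polylogarithmic separation. Statistical query lower bounds show that this trade-off is qualitatively tight, already for Gaussians with one unknown bounded covariance [8].

Polynomial time at smaller separations has required special noise. Li and Liu [9] reach $(\log K)^{1/2+c}$ for spherical Gaussians. They also reach $(\log K)^{1+c}$ for translates of a single Poincaré distribution that can be sampled, under a bound on the diameter. Diakonikolas and Kane [10] reach $\sqrt{\log K}$ for spherical Gaussians with comparable pairwise distances. Recent work treats density estimation for spherical Gaussians [11] and noise with a slowly decaying Fourier transform [12].

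Pairwise constraints have long been used in $K$-means and EM [13, 14]. Related theory covers pairs that the learner may choose [15], identifiability from groups of $2K-1$ observations [16], and three independent views with linearly independent means [17]. In our setting the pairs are given in advance and are disjoint, and the means may be linearly dependent. Averaging a pair merely halves the noise variance. The moment corrections of [9, 10] are also unavailable, because each cluster has its own unknown noise law and we see only two draws from it at a time.

This paper answers both questions. First, we show that polynomially many pairs make every sub-Gaussian mixture with inverse-polynomial weights learnable in polynomial time at the optimal order of separation. To our knowledge, no published algorithm does this for the whole class even at separation $K^{o(1)}$. Second, one eigenvalue condition covers correct links, the randomly wrong links that arise from a mis-specified prior, and the cannot-link constraints suggested in [1]. Third, we recover the rough and refined structures exactly, at a threshold whose leading constant cannot be improved.

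Several ingredients are borrowed. Working with differences of subjects and compressing polynomial features to low rank come from [9, 10]. Cross-moments of conditionally independent observations are standard [17]. Talagrand's comparison theorem was applied to sub-Gaussian algorithms in [7], and its convex-order form [18] suggested our use of it. Our halving argument resembles those used in selective prediction [19, 20]. The new ingredient is a convex relaxation of repeated squaring, learned from the pairs, which removes any need to know or estimate the noise.

## Methodology

### Access to prior information

A subject is a vector $V=(X,Z)\in\mathbb R^{d}$, where $X\in\mathbb R^q$, $Z\in\mathbb R^p$ and $d=q+p$. Subjects in refined cluster $k\in\{1,\dots,K\}$ have an unknown law $P_k$ with mean $\mu_k=(\xi_k,\alpha_k)$. Two refined clusters lie in the same rough cluster when their vectors $\xi_k$ coincide. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map.

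A *link* is a triple $(V,V',s)$ with a sign $s\in\{-1,1\}$. Labels and a sign $(k,k',s)$ are drawn from an unknown law, and then $V\sim P_k$ and $V'\sim P_{k'}$ are drawn independently. The labels are not observed. We put the two members in random order, so that the matrix
$$\Omega_{ab}=\mathrm E\big[s\,\mathbb I\{k=a,\ k'=b\}\big],\qquad 1\le a,b\le K,$$
is symmetric. We will only need a lower bound on its eigenvalues.

*Three examples.* Let $\pi$ be a probability vector on the clusters.

1. Correct same-cluster pairs, falling in cluster $k$ with probability $\pi_k$, have $s=1$ and $\Omega=\mathrm{diag}(\pi)$.
2. Suppose only a fraction $\tau$ of the declared pairs are of this kind, and the rest join two independent subjects. Then $\Omega=\tau\,\mathrm{diag}(\pi)+(1-\tau)\pi\pi^{\mathrm T}\succeq\tau\,\mathrm{diag}(\pi)$.
3. Suppose the prior gives only cannot-link pairs, that is, random pairs conditioned on having different labels. Use such a pair with $s=-1$ with probability $1/3$, and otherwise use two independent subjects with $s=1$. If $\|\pi\|^2\le1/2$, then
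$$\Omega=\frac23\pi\pi^{\mathrm T}-\frac{\pi\pi^{\mathrm T}-\mathrm{diag}(\pi)^2}{3(1-\|\pi\|^2)}\succeq\frac13\mathrm{diag}(\pi)^2 .$$

### Convex lifts

We will learn convex sets that contain almost all of a standard Gaussian vector but, taken together, exclude the rescaled differences between centers. Convexity then ensures that a constant dilation of these sets also contains almost all of any sub-Gaussian noise.

Fix $w\in(0,1/2]$ and a large absolute constant $B_0$. Put
$$m=\lfloor1/w\rfloor,\qquad d_0=\min(d,m),\qquad D=m^2,\qquad B=\max(B_0,w^{-8}),$$
$$R=\lceil\log_2\log_2B\rceil,\qquad H=\lceil4\log_2B\rceil,\qquad \theta_r=2^{R-r+1}-1\quad(0\le r\le R).$$
Thus $\theta_r=2\theta_{r+1}+1$, $\theta_R=1$ and $\theta_0\le4\log_2B$. We take $B_0$ so large that $(H+1)^R\le\sqrt B$ for all $B\ge B_0$.

A *tree* $\mathcal S$ has nodes $\nu$ whose level, or distance from the root, is at most $R$. Each node carries a Euclidean space $E_\nu$ and a polynomial map $\psi_\nu:\mathbb R^{d_0}\to E_\nu$. The root $o$ has $E_o=\mathbb R^{d_0}$ and $\psi_o(x)=x/\sqrt{\theta_0}$.

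A child $\nu'$ of $\nu$ is specified by two linear maps. The first is $\Pi:E_\nu\to\mathbb R^{D'}$, with orthonormal rows and $D'=\min(D,\dim E_\nu)$. The second is a positive definite operator $W$ on $E_{\nu'}$, the space of symmetric $D'\times D'$ matrices, regarded as vectors under the Frobenius inner product. We set
$$\psi_{\nu'}=W[\varphi\varphi^{\mathrm T}],\qquad \varphi=\Pi\psi_\nu .$$
A node of level $r$ therefore has degree at most $2^r$.

A *lift* of $x$ is a family $y=(y_\nu)_{\nu\in\mathcal S}$ with $y_o=x/\sqrt{\theta_0}$ such that, on every edge,
$$W^{-1}[y_{\nu'}]\succeq(\Pi y_\nu)(\Pi y_\nu)^{\mathrm T}.\tag{1}$$
By the Schur complement, (1) is a linear matrix inequality. Let $\Phi_{\mathcal S}(x)$ be the least Euclidean norm of a lift of $x$. Then $\Phi_{\mathcal S}$ is convex and $\Phi_{\mathcal S}(0)=0$. Since $(\psi_\nu(x))_\nu$ is a lift,
$$\Phi_{\mathcal S}(x)^2\le\sum_\nu\|\psi_\nu(x)\|^2.\tag{2}$$

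To choose $W$ we use weighted Hermite norms. For a polynomial $f=\sum_\alpha a_\alpha\mathrm{He}_\alpha$, expanded in probabilists' Hermite polynomials, let
$$|f|_\theta^2=\sum_\alpha\theta^{|\alpha|}\alpha!\,a_\alpha^2,$$
with inner product $\langle\cdot,\cdot\rangle_\theta$. For $G\sim N(0,I)$ we have $|f|_1^2=\mathrm Ef(G)^2$. For a child of level $r+1$, define the self-adjoint operator $\Gamma$ on $E_{\nu'}$ by
$$\langle A,\Gamma A\rangle=|\varphi^{\mathrm T}A\varphi|^2_{\theta_{r+1}}.\tag{3}$$

## Statistical properties

Let $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|$. We use two conditions.

**Condition 1** For every $k$ and $v\in\mathbb R^d$, $\mathrm E_{V\sim P_k}\exp\langle v,V-\mu_k\rangle\le\exp(\sigma^2\|v\|^2/2)$.

**Condition 2** $\Omega\succeq wI_K$, where $0<w\le1/2$.

Condition 2 implies that the first member of a link comes from each cluster with probability at least $w$. In particular $K\le m$. Running times count real arithmetic operations. As is customary, we can draw Gaussian variables and compute symmetric eigendecompositions in polynomial time.

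**Theorem 1** *There are an absolute constant $C$ and an algorithm with the following property. Suppose that Conditions 1–2 hold and*
$$\Delta\ge C\sigma\sqrt{\log(1/w)}.$$
*Given $\sigma$, $w$ and $N=\lceil(d/w)^C\rceil$ independent links, the algorithm runs in time $\mathrm{poly}(d/w)$. With probability at least $1-w$ it returns exactly $K$ vectors which, after relabeling, satisfy*
$$\max_k\|\widehat\mu_k-\mu_k\|\le w\sigma .$$

The laws $P_k$ may be discrete, asymmetric, dependent across coordinates and unrelated to one another. The centers need not be bounded or linearly independent.

Now consider $n$ independent subjects with fixed labels. Let $T_{\min}$ be the size of the smallest refined cluster and $b_n$ the least distance between distinct rough centers. Put
$$\rho(u)=\sigma\sqrt{\{2u+6\log(1/w)\}/T_{\min}} .$$

**Theorem 2** *Let the prior be a fixed set of at least $2N^2/w$ disjoint signed pairs of subjects, and let $\Omega$ be the matrix of a uniformly chosen, randomly ordered pair from this set. Suppose that the hypotheses of Theorem 1 hold and $b_n>4\rho(q)$. There is an algorithm which, given $\sigma$ and $w$, runs in time $\mathrm{poly}(n,d,1/w)$ and has the following properties with probability at least*
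$$1-5w-nK\exp\{-(\Delta-4w\sigma)^2/(8\sigma^2)\}.$$

(1) (*Clustering structures*) *The rough and refined partitions, and hence the two numbers of clusters, are recovered exactly.*

(2) (*Parameters*) *Every $\xi_k$ is estimated within $\rho(q)$, and every $\alpha_k$ within $\rho(p)$.*

The probability tends to one if $w\to0$, $\log(1/w)=o(\log n)$ and $\Delta^2\ge(8+c)\sigma^2\log n$ for a fixed $c>0$. The number of pairs required depends only on $d$ and $w$.

The order of separation in Theorem 1 is optimal when $w\ge K^{-O(1)}$. Take $P_k=N(\Delta e_k/\sqrt2,\sigma^2I)$ and an unlinked subject with a uniform label. The mutual information between subject and label is at most $\Delta^2/(4\sigma^2)$. By Fano's inequality, any classifier errs with probability at least $1-\{\Delta^2/(4\sigma^2)+\log2\}/\log K$, even if it knows the centers. For estimating centers, a correct pair from a spherical Gaussian is equivalent to one observation with half the variance. The super-polynomial sample bound of [4] at separation $o(\sigma\sqrt{\log K})$ therefore applies to pairs as well.

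The constant 8 in Theorem 2 is also optimal. Take two known spherical Gaussians and $n/2$ unlinked subjects with independent uniform labels. The best rule labels them all correctly with probability $\Pr\{N(0,1)\le\Delta/(2\sigma)\}^{n/2}$. This tends to zero when $\Delta^2\le(8-c)\sigma^2\log n$.

Finally, there is strong evidence that the pairs are needed. Fix $\gamma>0$, let $K$ be large, and let $d$ exceed a suitable power of $K$. Consider distinguishing $N(0,I_d)$ from mixtures of $K$ Gaussians with a common covariance $\Sigma\preceq I$, weights above $0.99/K$ and separation $K^\gamma$. By [8], every statistical query algorithm for this task makes $2^{d^{\Omega(1)}}$ queries or needs the accuracy of $d^{\Omega(1/\gamma)}e^{-O(K^{2\gamma})}$ samples. These mixtures satisfy Condition 1. Given correct pairs, Theorem 1 learns them with an exponent independent of $\gamma$.

Both theorems are proved in the section "Supporting information".

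## Computational algorithm

Rescale so that $\sigma=1$. Every estimate below uses a fresh batch of size $N_0=\lceil(d/w)^{C_0}\rceil$, where $C_0$ is a large absolute constant. Let $L$ be the absolute constant of Lemma 7, and write $\mathrm{sym}(A)=(A+A^{\mathrm T})/2$.

We use a deterministic routine $\mathrm{Lift}_{\mathcal S}(x)$, constructed in Lemma 4. It either *succeeds* and returns a lift of $x$ of norm at most $4B$, or *fails* and returns $0$. It succeeds whenever $\Phi_{\mathcal S}(x)\le2B$. In both cases its output satisfies (1).

**Step 1: reduce the dimension.** Average $\mathrm{sym}(sVV'^{\mathrm T})$ over a batch of links. Let the rows of $\Pi_0$ be orthonormal eigenvectors for the $d_0$ largest eigenvalues. From now on, replace each subject $V$ by $\Pi_0V$.

**Step 2: grow the trees.** Two independent links give a *difference link*
$$(U,U',s)=(V_1-V_2,\ V_1'-V_2',\ s_1s_2).$$
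For a list $\mathcal I$ of trees that all contain the node $\nu$, define
$$f_{\mathcal I,\nu}(u)=\frac1{|\mathcal I|}\sum_{\mathcal S\in\mathcal I}\mathrm{Lift}_{\mathcal S}\Big(\frac u{4L}\Big)_\nu .$$
The procedure $\mathrm{Grow}(\mathcal S,h)$ returns a list of $2^h$ trees, each containing $\mathcal S$. For $h=0$ the list is $(\mathcal S)$. For $h\ge1$ it does the following.

(a) Compute $\mathcal I_1=\mathrm{Grow}(\mathcal S,h-1)$.

(b) Give every node $\nu\in\mathcal S$ of level below $R$ one new child, and call the resulting tree $\mathcal S^+$. To build the child, let $f=f_{\mathcal I_1,\nu}$, and let $\widehat M$ be the average of $\mathrm{sym}(sf(U)f(U')^{\mathrm T})$ over a batch of difference links. The rows of $\Pi$ are orthonormal eigenvectors for the $D'$ largest eigenvalues of $\widehat M$. Estimate (3) by Gaussian simulation as in Lemma 3, and set $W=(\widehat\Gamma+2I)^{-1/2}$. If $\widehat\Gamma$ has an eigenvalue outside $[-1,D^2+1]$, abort.

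(c) Compute $\mathcal I_2=\mathrm{Grow}(\mathcal S^+,h-1)$, and return $\mathcal I_1$ followed by $\mathcal I_2$.

Let $\mathcal I^*=\mathrm{Grow}(\{o\},H)$.

**Step 3: compare subjects.** The *pair test* accepts two subjects with difference $u$ if $\mathrm{Lift}_{\mathcal S}(u/L)$ succeeds for every $\mathcal S\in\mathcal I^*$. Apply it to all pairs among the first members of $n_0=\lceil48w^{-6}\rceil$ fresh links. For each connected component of the graph of accepted pairs, return $\Pi_0^{\mathrm T}$ times its average.

Each tree results from at most $H$ applications of (b), so it has at most $\binom Hr$ nodes of level $r$ and at most $(H+1)^R\le\sqrt B$ nodes in all. Also $\dim E_\nu\le D^2\le\sqrt B$. Hence
$$\sum_{\nu\in\mathcal S}\dim E_\nu\le B,\qquad|\mathcal I^*|=2^H\le2B^4.\tag{4}$$
A call to $\mathrm{Lift}_{\mathcal S}$ uses only the stored maps $\Pi$ and $W$ of $\mathcal S$. Since $B\le w^{-O(1)}$, the number of links and the running time are polynomial in $d/w$.

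## Discussion

A small set of prior pairs says almost nothing directly about the labels of the remaining subjects. Theorem 1 shows that it nevertheless changes what can be computed. Polynomially many pairs lower the separation attainable in polynomial time from a power of $K$ to the statistical order $\sqrt{\log K}$, with no knowledge of the noise beyond its variance proxy.

The pairs are used for one purpose: for any bounded feature map, they reveal the approximate span of its cluster means. Squaring a feature with a large mean gives a much larger mean, whatever the noise. Inequality (1) retains this property while making the construction convex, and convexity lets a Gaussian calculation control every sub-Gaussian law.

The result has limitations. The constants and the degree of the polynomial are large, so we do not propose the algorithm for practical use and report no experiments. Subjects in one refined cluster must share a law, and the choice of pairs must not depend on the noise. Theorem 2 needs $n$ to be at least a polynomial in $d$. The smallest sufficient number of pairs, and the corresponding question for heavy-tailed clusters, are not settled here.

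## Supporting information

We take $\sigma=1$ until the proof of Theorem 2.

### Dimension reduction

**Lemma 1** *With probability at least $1-w/4$, $\|\mu_k-\Pi_0^{\mathrm T}\Pi_0\mu_k\|\le w/2$ for all $k$.*

*Proof.* There is nothing to prove if $d\le m$. Otherwise let $\widehat M_0$ be the matrix of Step 1, and write the members of a link as $\mu_k+\epsilon$ and $\mu_{k'}+\epsilon'$. Let $\widehat\Omega$, $F$ and $J$ be the batch averages of
$$se_ke_{k'}^{\mathrm T},\qquad s(e_k\epsilon'^{\mathrm T}+e_{k'}\epsilon^{\mathrm T}),\qquad s\epsilon\epsilon'^{\mathrm T}.$$
Their means are $\Omega,0,0$. Their mean squared Frobenius errors are at most $1/N_0$, $4d/N_0$ and $d^2/N_0$. By Markov's inequality, with probability at least $1-w/4$,
$$\|\widehat\Omega-\Omega\|\le w/2,\qquad\|F\|\le w^2/8,\qquad\|J\|\le w^3/32 .$$

For a unit vector $v$ put $a=(\langle v,\mu_k\rangle)_k$. Then
$$v^{\mathrm T}\widehat M_0v=a^{\mathrm T}\widehat\Omega a+a^{\mathrm T}Fv+v^{\mathrm T}Jv .$$
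The subspace on which $a=0$ has codimension at most $m$. So the $(m+1)$-th largest eigenvalue of $\widehat M_0$ is at most $w^3/32$. For unit $v$ with $\Pi_0v=0$ it follows that
$$\frac w2\|a\|^2\le\frac{w^2}8\|a\|+\frac{w^3}{16},$$
which gives $\|a\|\le w/2$. ∎

Condition on this event. The projected laws satisfy Condition 1, and their means are at least $\Delta-w$ apart. For a *type* $j=(k,l)$, let $Q_j$ be the law of the difference of independent projected subjects from clusters $k$ and $l$. Under $Q_j$ we write $U=\delta_j+\zeta$, where $\zeta$ is centered and sub-Gaussian with variance proxy 2. Here $\delta_j=0$ if $k=l$, and $\|\delta_j\|\ge\Delta-w$ otherwise.

### Properties of the trees

The next inequality is of a kind familiar from white noise analysis; compare [21].

**Lemma 2** *For polynomials $f,g$ and $\theta>0$, $|fg|_\theta\le|f|_{2\theta+1}|g|_{2\theta+1}$.*

*Proof.* Let $f$ and $g$ have coefficients $a_\alpha$ and $b_\beta$. Define the bilinear Wick product by $\mathrm{He}_\alpha\diamond\mathrm{He}_\beta=\mathrm{He}_{\alpha+\beta}$. Since $\sum_{\alpha+\beta=\gamma}1/(\alpha!\beta!)=2^{|\gamma|}/\gamma!$, the Cauchy–Schwarz inequality gives
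$$\gamma!\Big(\sum_{\alpha+\beta=\gamma}a_\alpha b_\beta\Big)^2\le2^{|\gamma|}\sum_{\alpha+\beta=\gamma}\alpha!\beta!\,a_\alpha^2b_\beta^2 .$$
Therefore $|f\diamond g|_\theta\le|f|_{2\theta}|g|_{2\theta}$.

The Hermite product formula reads $fg=\sum_\kappa(\partial^\kappa f\diamond\partial^\kappa g)/\kappa!$. Hence
$$|fg|_\theta\le\Big(\sum_\kappa\frac{|\partial^\kappa f|^2_{2\theta}}{\kappa!}\Big)^{1/2}\Big(\sum_\kappa\frac{|\partial^\kappa g|^2_{2\theta}}{\kappa!}\Big)^{1/2}.$$
Using $\partial^\kappa\mathrm{He}_\alpha=\frac{\alpha!}{(\alpha-\kappa)!}\mathrm{He}_{\alpha-\kappa}$, the first sum equals
$$\sum_\alpha\alpha!\,a_\alpha^2\sum_{\kappa\le\alpha}\binom\alpha\kappa(2\theta)^{|\alpha-\kappa|}=|f|^2_{2\theta+1}.$$
The second sum is treated in the same way. ∎

Call a node $\nu$ of level $r$ *normalized* if $|\langle v,\psi_\nu\rangle|_{\theta_r}\le\|v\|$ for all $v\in E_\nu$. The root is normalized.

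**Lemma 3** *Let $\nu'$ be a child of a normalized node $\nu$. From $N_0$ Gaussian simulations one can compute a self-adjoint $\widehat\Gamma$ such that $\|\widehat\Gamma-\Gamma\|\le1$ with probability at least $1-B^{-6}$. On this event the algorithm does not abort at $\nu'$, the node $\nu'$ is normalized, and (1) implies*
$$\|\Pi y_\nu\|^2\le2\|y_{\nu'}\|.\tag{5}$$

*Proof.* Let $\nu$ have level $r$, and put $\theta=\theta_{r+1}$ and $t=2^{r+1}\le2^R$. By Lemma 2, for unit vectors $v,v'$,
$$|\langle v,\varphi\rangle\langle v',\varphi\rangle|_\theta\le1.\tag{6}$$
In particular $0\preceq\Gamma\preceq D^2I$.

To estimate $\Gamma$ within 1 in operator norm, it suffices to estimate every $\langle f,g\rangle_\theta$ within $D^{-2}$, where $f$ and $g$ are products of two coordinates of $\varphi$, and then to symmetrize. For $z\in[0,1]$, Mehler's formula gives
$$\langle f,g\rangle_z=\mathrm E\,f(G)\,g\big(zG+\sqrt{1-z^2}\,G'\big),$$
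with $G,G'$ independent standard Gaussian vectors. A polynomial of degree at most $t$ satisfies $\mathrm Ef(G)^4\le9^t(\mathrm Ef(G)^2)^2$ by hypercontractivity [22]. With (6) and $\theta\ge1$, this bounds the second moment of the integrand by $9^t\le B^7$.

The left side is a polynomial in $z$ of degree at most $t$. Lagrange interpolation expresses its value at $\theta$ through its values at $0,1/t,\dots,1$. Since $1\le\theta\le2^{R+1}/t$, the absolute values of the coefficients sum to at most
$$\sum_{i=0}^t\frac{(\theta t)^t}{i!(t-i)!}\le(2e\theta)^t\le\exp(2^{R+2})\le B^{12}.$$
Chebyshev's inequality and a union bound give the stated accuracy when $C_0$ is large.

On this event the eigenvalues of $\widehat\Gamma$ lie in $[-1,D^2+1]$, and $\Gamma+I\preceq W^{-2}\preceq\Gamma+3I$. Thus
$$|\langle A,\psi_{\nu'}\rangle|_\theta^2=\langle WA,\Gamma WA\rangle\le\|A\|^2,$$
so $\nu'$ is normalized. For unit $v$, (6) gives $\|W^{-1}[vv^{\mathrm T}]\|^2\le1+3$. By (1),
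$$\langle v,\Pi y_\nu\rangle^2\le\langle W^{-1}[vv^{\mathrm T}],y_{\nu'}\rangle\le2\|y_{\nu'}\|.$$
Maximizing over $v$ proves (5). ∎

**Lemma 4** *For every tree built by the algorithm, $\mathrm{Lift}_{\mathcal S}$ can be implemented in time $\mathrm{poly}(B)$.*

*Proof.* Fail at once if $\|x\|/\sqrt{\theta_0}>2B$. Otherwise consider the convex set of lifts of $x$ with norm at most $4B$, in the non-root coordinates. By (4) there are at most $B$ such coordinates. Eigenvector computations provide a separation oracle.

The abort rule ensures $\|W\|\le1$ and $\|W^{-1}\|\le D+2$. Define a lift $y^\circ$ of $x$ recursively by
$$W^{-1}[y^\circ_{\nu'}]=(\Pi y^\circ_\nu)(\Pi y^\circ_\nu)^{\mathrm T}+I .$$
Then $\|y^\circ_{\nu'}\|\le\|y^\circ_\nu\|^2+\sqrt D$. Since $2^R\le2\log_2B$, we get $\|y^\circ\|\le1/\eta$ for some $\eta=\exp(-O(\log^2B))$.

Suppose $x$ has a lift $y$ of norm at most $2B$. Then $(1-\eta)y+\eta y^\circ$ has norm at most $2B+1$ and satisfies every constraint (1) with slack at least $\eta I$. The feasible set therefore contains a ball of radius $\eta/\mathrm{poly}(B)$. The ellipsoid method [23] finds a feasible point in $\mathrm{poly}(B)$ steps. If it finds none within this number of steps, the routine fails. ∎

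### What the pairs reveal

**Lemma 5** *In (b), put $a_j=\mathrm E_{Q_j}f(U)$. Conditionally on the past, with probability at least $1-B^{-6}$,*
$$\|a_j-\Pi^{\mathrm T}\Pi a_j\|\le1\quad\text{for every type }j.\tag{7}$$

*Proof.* We may assume $\dim E_\nu>D$. Given their types and the sign, $U$ and $U'$ are independent. Hence
$$M:=\mathrm E\,sf(U)f(U')^{\mathrm T}=\sum_{j,j'}(\Omega\otimes\Omega)_{jj'}\,a_ja_{j'}^{\mathrm T}\succeq w^2\sum_ja_ja_j^{\mathrm T},$$
and $M$ has rank at most $K^2\le D$.

Since $\|f\|\le4B$, the mean squared Frobenius error of $\widehat M$ is at most $(4B)^4/N_0$. So $\|\widehat M-M\|\le w^2/2$ with the stated probability. The $(D+1)$-th largest eigenvalue of $\widehat M$ is then at most $w^2/2$. For unit $v$ with $\Pi v=0$ we obtain $w^2\langle v,a_j\rangle^2\le v^{\mathrm T}Mv\le w^2$. ∎

At most $2B^{9/2}$ children are created. Applying Lemmas 3 and 5 in order of creation, their conclusions all hold with probability at least $1-4B^{-3/2}\ge1-w/4$. Condition on this event.

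The next lemma is the central step. The lifts change whenever the tree changes, so a direction learned from earlier lifts need not describe later ones. The lemma shows that the average lift is small in spite of this.

**Lemma 6** *Let $\lambda_r=32\cdot2^{2^r}$. Let $\mathcal I$ be the output of any call $\mathrm{Grow}(\mathcal S,h)$ made by the algorithm. For every type $j$ and every node $\nu\in\mathcal S$ of level $r$,*
$$\|\mathrm E_{Q_j}f_{\mathcal I,\nu}(U)\|\le\max\{\lambda_r,\ 4B(0.8)^h\}.$$

*Proof.* We use induction on $h$, for all nodes at once. The left side never exceeds $4B$. This settles the case $h=0$, and also the case $r=R$, because $\lambda_R\ge32B$.

Let $h\ge1$ and $r<R$. Let $\nu'$ be the child given to $\nu$ in (b), with map $\Pi$. Put
$$a=\mathrm E_{Q_j}f_{\mathcal I_1,\nu},\qquad b=\mathrm E_{Q_j}f_{\mathcal I_2,\nu},\qquad b'=\mathrm E_{Q_j}f_{\mathcal I_2,\nu'},$$
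and let $\beta=\max\{\lambda_r,4B(0.8)^{h-1}\}\ge64$. The induction hypothesis gives $\|a\|,\|b\|\le\beta$. Applied to $\nu'\in\mathcal S^+$, and using $\lambda_{r+1}=\lambda_r^2/32$, it also gives
$$\|b'\|\le\max\{\lambda_r^2/32,\ \beta\}\le\beta^2/32 .$$

Every tree of $\mathcal I_2$ contains the edge from $\nu$ to $\nu'$, and every output of $\mathrm{Lift}$ satisfies (1) on that edge. The constraint is closed and convex, so $(b,b')$ satisfies it too. By (5), $\|\Pi b\|\le\beta/4$. By (7),
$$\langle a,b\rangle=\langle\Pi a,\Pi b\rangle+\langle a-\Pi^{\mathrm T}\Pi a,b\rangle\le\beta^2/4+\beta\le0.28\,\beta^2 .$$
The vector to be bounded is $(a+b)/2$, and
$$\|(a+b)/2\|^2\le(2+0.56)\beta^2/4=(0.8\,\beta)^2 .$$
Finally, $0.8\,\beta\le\max\{\lambda_r,4B(0.8)^h\}$. ∎

### The pair test

We use Talagrand's comparison theorem in its tail form, which follows from generic chaining and the majorizing measure theorem [24, Sections 8.5–8.6]. Let $\zeta$ be centered and sub-Gaussian with variance proxy 2, and let $T$ be a bounded symmetric set. For an absolute constant $C_1$ and every $u\ge0$, with probability at least $1-2e^{-u^2}$,
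$$\sup_{v\in T}\langle v,\zeta\rangle\le C_1\Big(\mathrm E\sup_{v\in T}\langle v,G\rangle+u\sup_{v\in T}\|v\|\Big).\tag{8}$$

**Lemma 7** *There is an absolute constant $L$ such that, for every $\mathcal S\in\mathcal I^*$ and every such $\zeta$,*
$$\Pr\{\Phi_{\mathcal S}(\zeta/L)\le B\text{ and }\Phi_{\mathcal S}(-\zeta/L)\le B\}\ge1-B^{-9}.$$

*Proof.* All nodes are normalized and $\theta_r\ge1$, so $\mathrm E\|\psi_\nu(G)\|^2\le\dim E_\nu$. By (2) and (4), $\mathrm E\,\Phi_{\mathcal S}(G)^2\le B$. The compact symmetric convex set
$$\mathcal K=\{x:\Phi_{\mathcal S}(x)\le B,\ \Phi_{\mathcal S}(-x)\le B\}$$
therefore has Gaussian measure at least $1-2/B$.

Let $T$ be its polar. Each $v\in T$ satisfies $\Pr\{|\langle v,G\rangle|>1\}\le2/B$, so $\|v\|=O(1/\sqrt{\log B})$. The function $x\mapsto\sup_{v\in T}\langle v,x\rangle$ is thus $O(1)$-Lipschitz, and its Gaussian median is at most 1. By Gaussian concentration its mean is $O(1)$. With $u=\sqrt{10\log B}$, the right side of (8) is at most an absolute constant $L$. On the event (8), we have $\zeta\in L\mathcal K$. ∎

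**Lemma 8** *Suppose $\Delta-w>512L\sqrt{\theta_0}+3$. For every type $j$ and a fresh $U\sim Q_j$, the pair test errs with probability at most $B^{-4}$.*

*Proof.* If $\delta_j=0$, then $U=\zeta$. By Lemma 7 and (4), all the lifts succeed except with probability $2B^4\cdot B^{-9}\le B^{-4}$.

Now let $\delta_j\ne0$. Let $p_{\mathcal S}$ be the probability under $Q_j$ that $\mathrm{Lift}_{\mathcal S}(U/(4L))$ succeeds, and let $\bar p$ be its average over $\mathcal I^*$. The root coordinate of the output is $U/(4L\sqrt{\theta_0})$ on success and $0$ on failure. Take its inner product with $v=\delta_j/\|\delta_j\|$ and use $\mathrm E|\langle v,\zeta\rangle|\le\sqrt2$. Since $(0.8)^H\le1/B$, Lemma 6 gives
$$\frac{\bar p\,\|\delta_j\|-\sqrt2}{4L\sqrt{\theta_0}}\le\|\mathrm E_{Q_j}f_{\mathcal I^*,o}\|\le64 .$$
Hence $\bar p<1/2$. Fix $\mathcal S\in\mathcal I^*$ with $p_{\mathcal S}<1/2$.

Suppose that some value $U=\delta_j+\zeta$ is accepted and has $\Phi_{\mathcal S}(-\zeta/L)\le B$. Acceptance gives $\Phi_{\mathcal S}(U/L)\le4B$. For every $\zeta'$ with $\Phi_{\mathcal S}(\zeta'/L)\le B$, convexity yields
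$$\Phi_{\mathcal S}\Big(\frac{\delta_j+\zeta'}{4L}\Big)\le\frac14\Big\{\Phi_{\mathcal S}\Big(\frac UL\Big)+\Phi_{\mathcal S}\Big(\frac{-\zeta}L\Big)+\Phi_{\mathcal S}\Big(\frac{\zeta'}L\Big)+\Phi_{\mathcal S}(0)\Big\}\le2B .$$
Lemma 7 would then give $p_{\mathcal S}\ge1-B^{-9}$, a contradiction. So acceptance forces $\Phi_{\mathcal S}(-\zeta/L)>B$, which has probability at most $B^{-9}$. ∎

### Proof of Theorem 1

Since $\theta_0=O(\log(1/w))$, the hypothesis of Lemma 8 holds when $C$ is large. We have $n_0\le w^{-12}$ and $B^{-4}\le w^{32}$. So all the tests in Step 3 are correct except with probability $w^8\le w/4$. The connected components are then the true clusters among the $n_0$ subjects.

By Chebyshev's inequality, each cluster contributes at least $wn_0/2$ of these subjects, except with total probability $4K/(wn_0)$. Given such labels, the average of a true cluster has mean squared error at most $2d_0/(wn_0)$ about $\Pi_0\mu_k$. All these errors are at most $w/2$, except with probability $8Kd_0/(w^3n_0)$. As $K,d_0\le1/w$, the two exceptional probabilities sum to at most $12/(w^5n_0)\le w/4$.

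Adding the error of Lemma 1 gives $\|\widehat\mu_k-\mu_k\|\le w$. Lemma 1, the construction of the trees, the tests and the averages each fail with probability at most $w/4$. The bounds on links and time were given after (4). ∎

### Proof of Theorem 2

Draw $2N$ pairs from the prior uniformly with replacement, and order each at random. A pair is repeated with probability at most $w$. If the data of every repeated pair were replaced by fresh draws from the same clusters, we would have $2N$ independent links with matrix $\Omega$. Run the algorithm of Theorem 1 on each half. With probability at least $1-3w$, no pair is repeated and both runs succeed. Since $\Delta>4w\sigma$, matching nearest centers then identifies the two lists correctly.

Assign each subject to its nearest center, using the second list for subjects that appeared in the first run and the first list for all others. Given the drawn pairs, and if there are no repetitions, the list used for a subject is independent of its noise $\epsilon$. Suppose that this list is accurate and that a subject of cluster $k$ is assigned to $l\ne k$. Then
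$$\Big\langle\epsilon,\frac{\widehat\mu_l-\widehat\mu_k}{\|\widehat\mu_l-\widehat\mu_k\|}\Big\rangle\ge\frac{\|\widehat\mu_l-\widehat\mu_k\|}2-w\sigma\ge\frac\Delta2-2w\sigma .$$
By Condition 1 and a union bound, this happens for some subject with probability at most $nK\exp\{-(\Delta-4w\sigma)^2/(8\sigma^2)\}$. Otherwise the refined partition is exact, and $T_{\min}$ is known.

A centered sub-Gaussian vector in $\mathbb R^q$ with variance proxy $\tau^2$ has squared norm at most $\tau^2(2q+3u)$ with probability at least $1-e^{-u}$ [25]. Apply this to the averages of $X$ over the true refined clusters, with $\tau^2=\sigma^2/T_{\min}$ and $u=2\log(1/w)$. Do the same for $Z$. Except with probability $2Kw^2\le2w$, all these averages are within $\rho(q)$ of $\xi_k$ and within $\rho(p)$ of $\alpha_k$, respectively. This proves the claim on parameters.

Finally, merge two refined clusters when their averages of $X$ are within $2\rho(q)$. Since $b_n>4\rho(q)$, this happens exactly when they lie in the same rough cluster. ∎
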